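# Can Pandering Be Designed Away? Sealed Bureaucratic Review When Office Rents Are Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can any division of power between an elected politician and an unelected bureaucrat rule out pandering? We study a political agency model with two states and two policies. Both officials know the state, and either may be captured. The politician's private stakes are unbounded and satisfy mild tail conditions, and the value of re-election does not depend on the bureaucrat's type. For large office rents, we construct a constitution under which, in *every* equilibrium, good politicians never pander and the wrong policy is enacted with arbitrarily small probability. The voter cannot commit and never learns the state, there are no transfers, and good officials may be arbitrarily rare. The constitution seals the officials' proposals and occasionally publishes a verdict on the politician. For a voter without preference shocks and a bureaucrat who cares only about current policy, we also determine what each feature contributes as office rents grow. If the voter sees only the policy, no constitution guarantees more than one that ignores the politician. If the bureaucrat sees the proposal before replying, the first best can be approached when the cost of pandering exceeds the average rent, and ignoring the politician is optimal when it is smaller.

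> *A dependence on the people is, no doubt, the primary control on the government; but experience has taught mankind the necessity of auxiliary precautions.*
>
> James Madison, *The Federalist* No. 51, 1788.

## 1 Introduction

Some policies serve a special interest and are nonetheless sometimes right. Voters who cannot tell when this is so may treat such a policy as evidence of capture. An honest politician who values her office then avoids it even when it is needed. This is pandering, and it is a leading argument for giving power to officials who face no election (Canes-Wrone, Herron, & Shotts, 2001; Maskin & Tirole, 2004).

Lodato, Mavridis, and Vaccari (2024), henceforth LMV, ask how much power such officials should have when they too may be captured. In their model, a bureaucrat prevails over the politician with a fixed probability. Raising that probability weakens pandering but strengthens captured bureaucrats, and the voter bears some of each cost. This leaves open whether the trade-off belongs to the problem or to the institution. We therefore let the designer choose the officials' messages, the rule that turns them into policy, and what is published along with the policy. Since pandering is sustained by self-confirming beliefs, we judge a constitution by its worst equilibrium.

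Our main result is that the trade-off disappears when office rents are large, which is when the temptation to pander is strongest. There is a constitution under which every equilibrium is almost first best in the period before the election. Good politicians never pander, and almost all bad ones behave almost as good ones do. This holds however rare good officials are, whether or not the bureaucrat cares who wins the election, and with or without preference shocks to the vote. Our environment is a variant of LMV's. Its main additional assumptions are that the politician's private stakes are unbounded and that her value of re-election does not depend on the bureaucrat's type. Section 2.1 lists all the differences.

The difficulty lies in removing the pandering equilibrium. If voters punish a policy, only politicians with enormous rents push for it, which justifies the punishment. Our constitution reverses this inference. The politician states how strongly she supports the suspect policy. Simultaneously, the bureaucrat either objects or requests a level of support. Support beyond the request barely counts, and a request that is not met sharply lowers the policy's chances. A bureaucrat who favors the policy therefore requests a level that good politicians meet and the least eager bad politicians miss. Whenever good politicians hold back, the suspect policy becomes *good* news about the incumbent, and voters cannot keep punishing it.

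Our other results show which features matter. They concern a voter without preference shocks and a bureaucrat who cares only about current policy, again with large office rents. If the voter observes only the policy, no constitution guarantees more than one that ignores the politician. If verdicts can be published but the bureaucrat sees the proposal before replying, there is a threshold. The first best can be approached when the cost of pandering exceeds the bad politician's average rent. When it is smaller, ignoring the politician is again optimal. LMV assume both that voters see only the policy and that the bureaucrat sees the proposal. These two assumptions turn out to determine what institutions can achieve.

Earlier work on pandering compares particular remedies. These include unelected decision makers (Maskin & Tirole, 2004), reduced transparency (Prat, 2005; Fox, 2007), media commentary (Ashworth & Shotts, 2010), and judicial review (Fox & Stephenson, 2011). Liu (2020) obtains state-responsive policy when the principal observes consequences, and Liu (2021) shows how restricting the agent's options changes reputational incentives. Dragu, Fan, and Kuklinski (2014) and Gratton and Morelli (2022) study the design of checks and balances. Persson, Roland, and Tabellini (1997) show that a conflict between two elected bodies can reveal information to voters. Here, consequences are unobserved, only one official can be dismissed, and captured officials want the same policy. We know of no earlier result that removes both pandering and capture from all equilibria of such a model.

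We borrow several ideas. Checking one report against a correlated one goes back to Crémer and McLean (1988). Eliciting a quantile with an asymmetric penalty is standard (Gneiting & Raftery, 2007). Our objective is that of virtual implementation (Abreu & Matsushima, 1992), except that the politician's main reward is controlled by an uncommitted voter, as in the related problem of Baliga, Corchón, and Sjöström (1997). Our impossibility result for open review adapts the team-maxmin argument of von Stengel and Koller (1997).

Section 2 sets out the model. Section 3 analyzes sealed and open review. Section 4 gives benchmarks and welfare implications, and Section 5 concludes. The Appendix contains the proofs.

## 2 The model

A politician (she) and a bureaucrat (he) determine a policy, $x$ or $y$. A voter then re-elects the politician or replaces her for a second and final period.

*State.—* The state $s\in\{x,y\}$ has probability $\rho_s>0$. Both officials observe it and the voter does not. The voter loses $c_s>0$ if the policy differs from $s$. Thus $c_y$ is the cost of pandering.

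*Types.—* The politician is good ($g$) with probability $\pi\in(0,1)$ and bad ($b$) otherwise, and so is her challenger. The bureaucrat is good with probability $\beta\in(0,1)$. An official's *stake* is his or her gain from policy $y$ relative to $x$:

| | state $x$ | state $y$ |
|---|---|---|
| good politician | $-h$ | $c_y$ |
| bad politician | $r$ | $r$ |
| good bureaucrat | $-c_x$ | $c_y$ |
| bad bureaucrat | $r^B$ | $r^B$ |

Types and the variables $h$, $r$, $r^B$ are private information, independent of each other and of the state. The three variables have finite means. The cost $h>0$ has unbounded support, although it may equal $c_x$ with probability arbitrarily close to one. The rent $r$ has support $[0,\infty)$, distribution $F$, mean $\mu$, and a density $f$ with $r^2f(r)\to0$ as $r\to\infty$. The rent $r^B$ is positive and bounded away from zero.

*Payoffs.—* Each official receives his or her stake if $y$ is enacted. A politician of type $\theta$ also gains $W_\theta=\delta E+k_\theta$ if re-elected. Here $E>0$ is the office rent, $\delta\in(0,1]$ is the discount factor, and $k_\theta\ge0$ is a constant. We write $a$ for her stake divided by $W_\theta$, so that she maximizes
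$$\Pr(\text{re-election})+a\Pr(y).$$
A bureaucrat of type $\theta$ also gains $\chi_\theta\in\mathbb R$ if the second-period politician is good. He is *neutral* if $\chi_g=\chi_b=0$.

*Election.—* The voter gains a fixed amount from having a good politician in the second period. A *standard* voter re-elects if the posterior probability that the incumbent is good exceeds $\pi$, replaces her if it is below $\pi$, and may randomize otherwise. A *noisy* voter has a private preference shock and re-elects with probability $\Lambda(\text{posterior})$. The slope of $\Lambda:[0,1]\to[0,1]$ lies between two positive constants.

*Policymaking.—* The first-period policy is determined by a constitution.

**Definition 1.** A *constitution* consists of compact metric message sets for the two officials, a finite set $Z$ of public records, and a continuous map from message pairs $(m,n)$ to lotteries over $Z$. Every record states the enacted policy, and the voter observes only the record. The constitution is

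- *sealed* if the messages are sent simultaneously;
- *open* if the bureaucrat observes $m$ before choosing $n$;
- *opaque* if the record consists of the policy alone.

We study open constitutions only with a neutral bureaucrat. To ensure that the politician has a best response, we require that he have optimal replies under which the distribution of the record is continuous in $m$. This is automatic when she has finitely many messages.

*Solution concept.—* We use perfect Bayesian equilibrium, allow mixed strategies, and impose no refinement. The *loss* of an equilibrium is the voter's expected first-period mismatch cost. The first best has loss zero. Section 4.3 shows that differences in second-period welfare vanish as $E$ grows.

### 2.1 Discussion of the model

Besides allowing general constitutions and mixed strategies, we depart from LMV in three ways.

First, the rent distributions differ. LMV's pandering equilibria require the largest possible $r$ to be large relative to $E$. Unbounded support meets this requirement for every $E$. The tail condition holds for any eventually decreasing density with a finite mean. The lower bound on $r^B$ limits the bureaucrat's willingness to sacrifice policy in order to influence the election.

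Second, the good politician's cost $h$ is random. This plays a role similar to that of the few officials with weak office motives in Maskin and Tirole (2004). If $h$ were constant and $E$ large, a standard voter could re-elect only after $y$. All politicians would then pool on promoting $y$, and the voter would be indifferent. An arbitrarily small chance of a large $h$ allows the designer to remove this equilibrium.

Third, the second period is in reduced form, and $W_\theta$ does not depend on the bureaucrat's type. This covers LMV's second period when the politician then decides alone. It also covers any second-period bureaucratic influence $\lambda<1$ if bad politicians are ideologues who value $y$ in or out of office. It does not cover their specification with $\lambda>0$ and rents collected only in office.

## 3 Equilibrium analysis

Our two constructions have the same form. The politician reports a level of support $m\in[0,1]$ for policy $y$. The bureaucrat either objects ($n=\varnothing$) or chooses an endorsement $n$.

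**Definition 2.** A *graded constitution* has constants $0<\kappa\le\varepsilon\le1/8$ and $M\ge K\ge2$. Each endorsement $n$ has a baseline $q_0(n)\in[\varepsilon,2\varepsilon]$ and a weight $\varphi(t,n)\in[\varepsilon,K]$. Let
$$q(m,n)=q_0(n)+\int_0^m3t^2\varphi(t,n)\,dt,\qquad G(m,n)=\int_0^m\varphi(t,n)\,dt,$$
$$q(m,\varnothing)=\varepsilon m^3,\qquad G(m,\varnothing)=-Mm,$$
where we require $q\le1$.

- With probability $1-\kappa$, policy $y$ is enacted with probability $q$, and only the policy is published.
- With probability $\kappa$, policy $x$ is enacted and a verdict is published. It commends the politician with probability $\frac12+\frac{G}{4M}$ and censures her otherwise.

The grade $G$ rewards support for an endorsed policy and penalizes support for one that draws an objection. The verdict has no legal force. It matters only if the voter finds it informative.

### 3.1 Sealed review

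Our main construction is the sealed graded constitution with endorsements $n\in[0,1]$ and
$$q_0(n)=\varepsilon(2-n^3),\qquad \varphi(t,n)=\varepsilon+(1-3\varepsilon)K\,(t/n)^{3K-3}\,\mathbf 1\{t<n\}.\tag{1}$$
Equivalently,
$$q(m,n)=\varepsilon(2-n^3)+\varepsilon m^3+(1-3\varepsilon)Q(m,n),\qquad Q(m,n)=n^3\min\{1,m/n\}^{3K},$$
with $Q(m,0)=0$. The number $n$ is the support that the bureaucrat requests. The term $Q$ is flat in $m$ above the request and falls steeply below it.

**Proposition 1.** *In the model of Section 2, let the voter be standard or noisy, and let $\chi_g,\chi_b$ be arbitrary. For every $\eta>0$, there are a sealed constitution of the form (1) and a number $\bar E$ such that, for all $E\ge\bar E$, an equilibrium exists and in every equilibrium:*

*i) good politicians choose $m=0$ in state $x$ and $m=1$ in state $y$;*

*ii) the loss is less than $\eta$.*

The same constitution works for all $E\ge\bar E$. No restriction is placed on $\pi$, $\beta$, or the size of rents relative to mismatch costs.

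#### 3.1.1 Discussion of sealed review

Discipline comes from the objection. In state $x$, the politician does not know whether the bureaucrat is good, so supporting $y$ risks a censure. Politicians with very high rents take that risk. This makes the censure informative, so the voter acts on it.

The cubic term keeps the politician engaged in state $y$. A little support earns a first-order gain in the grade and causes only a third-order increase in the probability of $y$. As long as the voter rewards commendations at all, every politician offers some support, however heavily $y$ is punished. Politicians with higher stakes offer more.

This sorting is not enough. The good politician's stake $c_y$ lies in the interior of the rent distribution, so some bad politicians offer more support than she does and others offer less. If the former dominate, $y$ remains bad news. The designer would like to magnify differences below the good politician's support and suppress those above it. But the designer does not know where that support lies, because it depends on the voter's strategy.

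The bureaucrat supplies the missing information. In maximizing the probability of $y$, he places his request at a low quantile of the support he expects. He does this whether he is good or bad, and the voter never sees the request. The constitution thereby adapts to whichever beliefs it has to overturn.

### 3.2 Open review

Under LMV's timing, the bureaucrat responds to the actual proposal and has no need to forecast it. This changes what a constitution can guarantee. Define
$$\mathcal L_B=\min\{(1-\beta)\rho_xc_x,\ \rho_yc_y\}.$$
The first term is the loss when the bureaucrat decides alone. The second is the loss when $y$ is banned.

**Proposition 2.** *Let the voter be standard and the bureaucrat neutral.*

*i) If $c_y>\mu$, the conclusion of Proposition 1 holds for an open graded constitution with a single endorsement.*

*ii) If $c_y<\mu$, then for every $\eta>0$ there is $\bar E$ such that, for all $E\ge\bar E$, every open constitution has an equilibrium with loss greater than $\mathcal L_B-\eta$.*

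In part ii), the constitution may be tailored to $E$. The proof rests on a general property of open review. Fix optimal replies for the bureaucrat under which the distribution of the record is continuous in $m$. For a re-election rule $e\in[0,1]^Z$, let $V_\theta(e)$ be the maximal value of $\Pr(\text{re-election})+a\Pr(y)$, averaged over the states and stakes of type $\theta$.

**Lemma 1.** *With a standard voter and a neutral bureaucrat, under any open constitution, every maximizer of $V_g-V_b$ is the voter's strategy in some equilibrium.*

One equilibrium therefore maximizes the good politician's advantage over the bad one, whatever this does to the voter's welfare. Enacting $y$ in state $y$ gives $c_y$ to a good politician and, on average, $\mu$ to a bad one. When $\mu>c_y$, the good politician's advantage is greatest when almost everyone panders. No disclosure rule prevents this, because the voter can always condition on the policy.

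## 4 Applications

### 4.1 Benchmarks

Neither official can deliver the outcome of Proposition 1 alone, and the verdict cannot be dispensed with.

**Proposition 3.**

*i) If the bureaucrat has only one message, every equilibrium has loss at least $(1-\pi)\min\{\rho_xc_x,\rho_yc_y\}$.*

*ii) If the politician has only one message, every equilibrium has loss at least $\mathcal L_B$. Some opaque constitution of this kind has loss $\mathcal L_B$ in every equilibrium.*

*iii) If the voter is standard, the bureaucrat is neutral, and $W_g>c_y$, then every opaque constitution, sealed or open, has an equilibrium with loss at least $\mathcal L_B-c_y\Pr(r>W_b)$.*

When good officials are rare, either official alone does little better than a voter who picks a policy without information. Together they can approach the first best.

### 4.2 Voter's welfare

The *guarantee* of a class of constitutions is the infimum, over the class, of the worst equilibrium loss. For a standard voter and a neutral bureaucrat, Propositions 1–3 give its limit as $E\to\infty$:

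| | voter sees only the policy | any record may be published |
|---|---|---|
| **open** | $\mathcal L_B$ | $0$ if $c_y>\mu$; $\ \mathcal L_B$ if $c_y<\mu$ |
| **sealed** | $\mathcal L_B$ | $0$ |

LMV's rules lie in the upper-left cell. In the limit, no way of sharing first-period power within that cell improves on a bureaucratic dictatorship or a ban. When $\mu>c_y$, the two reforms are complements. Neither sealing proposals nor publishing verdicts improves the limiting guarantee, while adopting both eliminates the loss.

### 4.3 Electoral accountability

Let $R_\theta$ be the probability that type $\theta$ is re-elected. The second-period politician is good with probability
$$\pi+\pi(1-\pi)(R_g-R_b).\tag{2}$$
Re-election increases with the posterior, so $R_g\ge R_b$. A bad politician can imitate a good one, so $R_b+\mu/W_b\ge R_g$. Hence the gain from selection is $O(1/E)$, uniformly over constitutions and equilibria.

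The table therefore also ranks total welfare. With large office rents, elections cannot sort politicians. Proposition 1 shows that they can still discipline them almost perfectly.

## 5 Concluding remarks

In our model with large office rents, the choice between pandering and bureaucratic capture can be avoided. The bureaucrat who makes this possible has almost no power to enact the suspect policy alone. He can block it, his objections can reach the voter, and he must act before he knows the politician's position.

The results have limits. The required office rents may be very large, and the constitutions use lotteries. Both officials know the state, and they cannot exchange side messages or payments. Propositions 2 ii) and 3 iii) show that a bad equilibrium exists, and do not say that all equilibria are bad. We leave open the case $c_y=\mu$ under open review, as well as the optimal constitution for moderate office rents.

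## A Appendix

### A.1 Preliminaries

**Existence.** We use the following theorem of Balder (1988). Consider a Bayesian game with finitely many players and compact metric action sets. Suppose that payoffs are measurable in types, continuous in actions, and integrably bounded, and that the type distribution is absolutely continuous with respect to the product of its marginals. Then an equilibrium in behavioral strategies exists.

Let the voter choose a plan in $\{0,1\}^Z$, with the preference shock, if any, as the voter's type. Since the officials share only a binary state, the theorem applies to every sealed constitution. At records of probability zero, beliefs can be chosen to justify the plan. Statements about types below hold almost surely.

**Notation.** Consider a graded constitution with
$$A:=\beta M-K=4K/\rho_x.\tag{3}$$
Let $e_x,e_y,e_+,e_-$ be the re-election probabilities after $x$ without a verdict, after $y$, after a commendation, and after a censure. Put
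$$\tau=e_y-e_x,\qquad w=\frac{\kappa(e_+-e_-)}{4M(1-\kappa)},\qquad\text{so that }2M|w|\le\kappa.$$
Let $q_s(m)$ and $G_s(m)$ be the averages of $q$ and $G$ over the bureaucrat's behavior in state $s$. Up to a positive affine transformation, the politician maximizes
$$(\tau+a)\,q_s(m)+w\,G_s(m).\tag{4}$$
Whatever the bureaucrat does, $3\varepsilon m^2\le q_s'(m)\le3Km^2$ almost everywhere.

Let $\Delta q_s$ be the good politician's mean of $q_s(m)$ minus the bad politician's, and let $\Delta q=\sum_s\rho_s\Delta q_s$. Define $\Delta G_s$ and $\Delta G$ likewise. We write $\Delta q_s(n)$ and $\Delta G_s(n)$ when the bureaucrat's message is fixed at $n$. By (2), a bureaucrat with stake $d$ maximizes
$$d\,\mathbb E\,q(m,n)+\chi_\theta\,\pi(1-\pi)\big[\tau\Delta q_s(n)+w\Delta G_s(n)\big].\tag{5}$$
Let $\bar\chi=\max_\theta|\chi_\theta|$, let $\underline d>0$ be a lower bound on $|d|$, and let $a_y=c_y/W_g$.

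**Observation 1.** *If $2\bar\chi\kappa(1+K/\varepsilon)<\varepsilon\underline d$ and $E$ is large, then in every equilibrium the bureaucrat objects if and only if he is good and the state is $x$.*

*Proof.* If $\tau\le0$, comparing an optimal $m$ with $0$ in (4) gives $|\tau|\varepsilon m^3\le|a|+\kappa$. Also $0\le q(m,n)-q(0,n)\le Km^3$ for every $n$. If $\tau\ge0$, comparing with $1$ gives $\tau\varepsilon(1-m^3)\le|a|+\kappa$. Also $0\le q(1,n)-q(m,n)\le K(1-m^3)$.

Since $\mathbb E|a|\to0$ for both types, the bracket in (5) is in either case at most $\kappa(1+K/\varepsilon)+o(1)$ in absolute value. Every endorsement raises $q$ by at least $\varepsilon$ relative to an objection. Hence the sign of $d$ determines whether he objects. ∎

From now on, we assume the hypotheses of Observation 1.

**Observation 2.** *There is a constant $C$, independent of $\kappa$ and $E$, such that in every equilibrium:*

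*(a) $\Delta q<0$ implies $\tau\le\Delta q/C$; $\Delta q>0$ implies $\tau>0$; and $\Delta G>0$ implies $w\ge\kappa\Delta G/C$.*

*(b) If $\Delta q<0$ and $|\Delta G|\le z|\Delta q|$ with $z\ge1$, then $|w|\le C\kappa z|\tau|$.*

*(c) If $\Delta G>0$ and $\Delta G\ge z|\Delta q|$ with $0<z\le1$, then $w\ge\kappa z|\tau|/C$.*

*Proof.* A standard voter sets $\tau=\operatorname{sign}\Delta q$ when $\Delta q\ne0$, and $w=\kappa/(4M(1-\kappa))$ when $\Delta G>0$. The claims follow from $|\Delta q|\le1$, $|\tau|\le1$, $|\Delta G|\le2M$, and $2M|w|\le\kappa$.

For a noisy voter, the posteriors after $y$ and after $x$ without a verdict differ by $\pi(1-\pi)\Delta q/[\bar q(1-\bar q)]$, where $\bar q$ is the overall mean of $q$. By Observation 1, $\varepsilon\rho_y\le\bar q\le1-\beta\rho_x(1-\varepsilon)$. The same formula applies to the two verdicts, with $\Delta G/(4M)$ in place of $\Delta q$ and a mean in $[\frac14,\frac34]$. Thus $\tau=\ell_1\Delta q$ and $w=\kappa\ell_2\Delta G$, where $\ell_1,\ell_2$ lie between positive constants independent of $\kappa$ and $E$. This gives all three claims. ∎

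**Observation 3.** *In every equilibrium:*

*(a) $-M\le G_x'\le-A$ and $\Delta q_x<0<\Delta G_x$. Both differences are bounded away from zero along any sequence of equilibria with $E\to\infty$ in which $\tau W_b$ and $wW_b$ are bounded.*

*(b) If $w>0$, type $a$ in state $y$ chooses $m=1$ if $-\tau-a\le w/3$, and $m=\sqrt{w/(3(-\tau-a))}$ otherwise.*

*(c) If $w\le0$, then $\Delta G_y\ge\sigma\Delta q_y$ for some $\sigma\in(0,K/\varepsilon]$. For any $w$, $\Delta q_y>0$ implies $\Delta G_y>0$.*

*Proof.* (a) The bounds on $G_x'$ follow from Observation 1 and (3). Since $q_x$ is strictly increasing, optimal messages are nondecreasing in $a$. In state $x$, good types have $a<0$ and bad types have $a\ge0$, so no good type sends a higher message than any bad type.

Comparing with $m=0$ and with $m=1$ gives, respectively,
$$\varepsilon|a|m^3\le|\tau|+2M|w|\quad\text{for good types},\qquad \varepsilon a(1-m^3)\le|\tau|+2M|w|\quad\text{for bad types}.$$
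As $h$ and $r$ are unbounded, a positive share of good types choose $m\le\frac13$ and a positive share of bad types choose $m\ge\frac23$. These shares are bounded below when $\tau W_b$ and $wW_b$ are bounded.

(b) In state $y$ the bureaucrat always endorses. Let $\bar\varphi(t)$ be the mean of $\varphi(t,n)$. The derivative of (4) is
$$\bar\varphi(m)\,\big[3(\tau+a)m^2+w\big],\tag{6}$$
which gives the claim.

(c) As a function of $q_y$, the grade $G_y$ has slope $1/(3m^2)$. It is therefore strictly increasing and concave. If $w>0$, the good type does not randomize, and Jensen's inequality gives the claim.

If $w\le0$, then (6) shows that only $m=0$ or $m=1$ can be optimal, unless $w=\tau+a=0$. Since $r$ is atomless, bad types choose the endpoints. Their mean outcome lies on the chord of the concave function, whose slope $\sigma$ is in $(0,K/\varepsilon]$. The good type's mean outcome lies on or above that chord. ∎

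### A.2 Proof of Proposition 1

Choose the constants in the following order.

1. Take an integer $K$ with $(1-\pi)F(c_y/3)K\ge8$.
2. Take $r_1\in(0,c_y/2)$ with $F(2r_1)\le1/(4K)$.
3. Take $\varepsilon\in(0,1/8]$ with $\varepsilon\mu<\mathbb E(r_1-r)^+$ and $2\varepsilon(c_x+c_y)<\eta$.
4. Define $M$ by (3).
5. Take $\kappa\in(0,\varepsilon]$ satisfying the condition of Observation 1 and $4CKM\kappa\le\varepsilon^2$.

None depends on $E$. Consider any sequence of equilibria with $E\to\infty$. It suffices to show that i) and ii) eventually hold along it. In arguments by contradiction, we pass to subsequences without relabeling.

**Step 1.** *We have $p:=-\tau>0$ and $\Delta q\le0$.*

Suppose $\tau\ge0$. Then $\Delta q\ge0$ by Observation 2(a). Observation 3 gives $\Delta q_y>0$ and then $\Delta G>0$, so $w>0$. But then all types choose $m=1$ in state $y$, so $\Delta q_y=0$, a contradiction. Hence $\tau<0$, and Observation 2(a) gives $\Delta q\le0$.

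**Step 2.** *We have $W_b\max\{p,|w|\}\to\infty$.*

Otherwise, by Observation 3(a), $\Delta q_x$ and $\Delta G_x$ are bounded away from zero along a subsequence on which $p,w\to0$. If $\Delta q_y>0$, then $\Delta G\ge\rho_x\Delta G_x$. If $\Delta q_y\le0$, then $\Delta q\le\rho_x\Delta q_x$. By Observation 2(a), $\max\{p,w\}$ is bounded away from zero, a contradiction.

**Step 3.** *Eventually $w>0$.*

Suppose $w\le0$. Then $\Delta G\le0$, so $\Delta G_y<0$, and Observation 3(c) gives $\Delta q_y<0$. Therefore
$$0\ge\Delta G\ge\rho_y\Delta G_y\ge(K/\varepsilon)\rho_y\Delta q_y\ge(K/\varepsilon)\Delta q.$$
Observation 2(b) and the choice of $\kappa$ yield $M|w|\le\varepsilon p/4$. By Step 2, $pW_b\to\infty$, so eventually $a_y<p$.

Let $T_0=\Pr(r>pW_b)>0$. In state $y$, all types with $a<p$ choose $m=0$ by (6). Hence $\Delta G_y\ge-KT_0$.

In state $x$, a good type's message satisfies $p\varepsilon m^3\le M|w|m$, so $m\le\frac12$. Bad types with $a>p$ choose $m=1$, since (4) is strictly increasing for them. Because messages are ordered by type, $\Delta G_x\ge AT_0/2$. By (3), $\Delta G\ge KT_0>0$, a contradiction.

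Steps 4 and 5 show that the good politician's message $m_g$ in state $y$ eventually equals one. **Suppose instead that $m_g<1$ along a subsequence.** Then $w<3p$, so $S:=pW_b\to\infty$ by Step 2. Put $m_0=\sqrt{w/(3p)}\in(0,1)$. In state $y$, a bad politician with rent $r<S$ chooses
$$m(r)=\min\{1,\ m_0(1-r/S)^{-1/2}\},$$
and one with $r\ge S$ chooses $m(r)=1$. The good politician chooses $m_g=m(r_g)$, where $r_g=c_yW_b/W_g\to c_y$.

**Step 4.** *Eventually, every optimal request in state $y$ lies in $[m(r_1),m_g)$.*

We first bound the electoral term in (5). Write $\psi(t,n)=K(t/n)^{3K-3}\mathbf 1\{t<n\}$. Apart from terms that do not depend on $n$ or do not depend on $m$,
$$\tau q(m,n)+wG(m,n)=(1-3\varepsilon)\int_{m_0}^m(w-3pt^2)\,\psi(t,n)\,dt.$$
Between $m_0$ and type $a$'s message, (6) gives $-3at^2\le w-3pt^2\le0$. The integral is thus at most $a[Q(m,n)-Q(m_0,n)]\le a[n^3-Q(m_0,n)]$ in absolute value.

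Now put $v=(n/m_0)^3$, $X=(m/m_0)^3\ge1$, and $\varepsilon'=\varepsilon/(1-3\varepsilon)\le\frac15$. Divide (5) by $d(1-3\varepsilon)m_0^3$ and subtract a constant. The bureaucrat then maximizes
$$J(v)=(1-\varepsilon')(v-1)-v\,\mathbb E\big[1-(X/v)^K\big]^++\zeta(v),\qquad|\zeta(v)|\le\alpha\,v\,(1-v^{-K})^+.$$
The expectation is over both types of politician, and $\alpha\to0$ uniformly over bureaucrats.

Write $X(r)=(m(r)/m_0)^3$. This function is strictly increasing and convex on $[0,r_g]$, with $X(0)=1$. Moreover, $X\to1$ in probability. We have $J(1)=0$, and $J(v)<0$ for $v<1$. For $v>1$, put $u=1-1/v$, so that $1-v^{-K}\le\min\{1,Ku\}$.

*High requests.* Let $v\ge X(r_g)$. Suppose first that $u\le1/K$. By convexity, bad types with $r\le c_y/3$ eventually have $X-1\le(v-1)/2$, that is, $X/v\le1-u/2$. Since $1-(1-u/2)^K\ge Ku/4$, the choice of $K$ gives
$$J(v)/v\le u(1-2+\alpha K)<0.$$
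Suppose next that $u>1/K$. Then
$$\mathbb E[1-(X/v)^K]^+\ge1-(1-u)^K-\mathbb E\min\{1,X^K-1\}\ge u-o(1)$$
uniformly in $v$. Hence $J(v)/v\le-\varepsilon'/K+o(1)<0$. So every optimal $v$ is below $X(r_g)$.

*Low requests.* Let $v_1=X(2r_1)$, which is eventually below $X(r_g)$. Only bad types with $r<2r_1$ have $X<v_1$, and their mass is at most $1/(4K)$. Eventually, therefore,
$$J(v_1)\ge\big(\tfrac45-\tfrac14-\alpha K\big)(v_1-1)\ge\tfrac12(v_1-1).$$
Also $J(v)\le v-1$ for all $v\ge1$, once $\alpha K\le\varepsilon'$. An optimal $v$ must then satisfy $v\ge(1+v_1)/2\ge X(r_1)$, where the last inequality uses convexity. This proves the step.

By (1), and because $m_0/m_g\to1$, Step 4 implies that eventually
$$\bar\varphi\ge\varphi_-\ \text{ on }(m_0,m(r_1)),\qquad\bar\varphi\le\varphi_+\le1\ \text{ on }(m_g,1),\tag{7}$$
with $\varphi_-=1$ and $\varphi_+=\varepsilon$. By the choice of $\varepsilon$,
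$$\gamma:=\varphi_-\,\mathbb E(r_1-r)^+-\varphi_+\,\mathbb E(r-c_y)^+>0.\tag{8}$$

**Step 5.** *Conditions (7) and (8) contradict $m_g<1$.*

Let $D_1=\Delta G_y$ and $D_3=\Delta q_y$. For $j\in\{1,3\}$, (7) gives
$$D_j=\mathbb E\int_{m(r)}^{m_g}jt^{j-1}\bar\varphi(t)\,dt\ \ge\ \varphi_-\,\mathbb E\big[m(r_1)^j-m(r)^j\big]^+-\varphi_+\,\mathbb E\big[m(r)^j-m_g^j\big]^+.$$
For each $r$, the expression $(2S/j)[(1-r/S)^{-j/2}-1]$ converges to $r$. On $r\le S/2$ it is bounded by a constant times $r$. The cap $m\le1$ does not bind in the first expectation and only lowers the second. By dominated convergence, rents $r\le S/2$ contribute at least $(\gamma-o(1))\,jm_0^j/(2S)$ to the right-hand side.

To handle larger rents, let
$$T=\Pr\big(r/S>1+6Mm_0^2/\varepsilon\big).$$
Since $\mu$ is finite, $T=o(1/S)$. Since $r^2f(r)\to0$, the density of $r/S$ is $o(1/S)$ uniformly on $[\frac12,\infty)$. Hence
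$$\mathbb E\big[m(r)\mathbf 1\{r>S/2\}\big]\le T+o(1/S)\left[\int_{1/2}^1\frac{m_0\,dz}{\sqrt{1-z}}+\frac{6Mm_0^2}{\varepsilon}\right]=T+o(m_0/S).$$
As $m^3\le m$, we obtain
$$D_j\ge\frac{\gamma m_0^j}{2S}-T-o(m_0/S),\qquad j\in\{1,3\}.\tag{9}$$

In state $x$, all types with $a<p$ choose $m=0$. Thus $\Delta q_x\ge-\Pr(r\ge S)\ge-T-o(m_0/S)$. The types counted in $T$ have $a-p>2Mw/\varepsilon$. Since $q_x(1)-q_x(\frac12)\ge7\varepsilon/8$, they strictly prefer $m=1$ to any $m\le\frac12$. Thus $\Delta G_x\ge AT/2$.

Combine these bounds with (3) and (9). For some constant $z\in(0,1]$, eventually
$$\Delta G\ge z\left(\frac{m_0}{S}+T\right),\qquad 0\ge\Delta q\ge\frac{\rho_y\gamma m_0^3}{2S}-T-o(m_0/S).$$
Multiplying the second chain by $S$ shows that $m_0\to0$. That chain also gives $|\Delta q|\le T+m_0/S$, so $\Delta G\ge z|\Delta q|$. By Observation 2(c), $m_0^2=w/(3p)\ge\kappa z/(3C)$. This contradicts $m_0\to0$.

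**Step 6.** *Conclusion.*

Eventually $m_g=1$. In state $x$, (4) is strictly decreasing for good types, because $\tau<0<w$. This proves i).

From $m_g=1$ we have $p\le a_y+w/3$, so Step 2 yields $wW_b\to\infty$. In state $x$, the derivative of (4) for a bad type is at most $3Ka-Aw$. All bad types with $r<AwW_b/(3K)$ therefore choose $m=0$, and their share tends to one. Policy $y$ is enacted with probability at most $2\varepsilon+o(1)$.

In state $y$, every type has $m^2\ge w/(w+3a_y)\to1$. Since $q$ and $G$ are Lipschitz in $m$ uniformly in $n$, the electoral term in (5) vanishes uniformly. The request $n=1$ gives $q\to1-\varepsilon$, so an optimal request gives $\mathbb Eq\ge1-\varepsilon-o(1)$.

The loss is thus at most $2\varepsilon\rho_xc_x+(\varepsilon+\kappa)\rho_yc_y+o(1)$, which is eventually below $\eta$. ∎

### A.3 Proof of Lemma 1

The function $V_g-V_b$ is continuous on $[0,1]^Z$. Let $e^*$ be a maximizer. Fix a best response of the good politician to $e^*$, and let $\nu_g$ be the resulting distribution of records. Then $V_g(e)\ge V_g(e^*)+(e-e^*)\cdot\nu_g$ for all $e$. It follows that $e^*$ also maximizes $e\cdot\nu_g-V_b(e)$.

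Let $\mathcal C$ be the set of pairs $(\nu,u)$ that the bad politician can attain, where $\nu$ is the distribution of records and $u=\mathbb E[a\mathbf 1\{y\}]$. It is the integral of a measurable, compact-valued, integrably bounded correspondence into $\mathbb R^{|Z|+1}$ over an atomless probability space. Such an integral is compact and convex (Aumann, 1965).

Since $V_b(e)=\max_{\mathcal C}(e\cdot\nu+u)$, the rule $e^*$ is a maximin strategy in the zero-sum game with payoff $e\cdot(\nu_g-\nu)-u$. By the minimax theorem, it forms a saddle point with some $(\nu_b,u_b)\in\mathcal C$. The corresponding strategy of the bad politician is a best response to $e^*$. In addition, $e^*$ maximizes $e\cdot(\nu_g-\nu_b)$, which is the standard voter's optimality condition. At unreached records, let the posterior equal $\pi$. ∎

### A.4 Proof of Proposition 2

**Part i).** Use one endorsement, with $q_0=\varepsilon$, $\varphi\equiv1-\varepsilon$, and $K=2$. Take $\varepsilon\in(0,1/8]$ with $2\varepsilon(c_x+c_y)<\eta$, and choose $M$ and $\kappa$ as in A.2. After every $m$, a neutral bureaucrat strictly prefers to object if his stake is negative and to endorse otherwise. The open and sealed versions therefore have the same equilibrium outcomes, and an equilibrium exists.

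Steps 1–3 apply unchanged. Step 4 is not needed, because (7) holds with $\varphi_-=\varphi_+=1-\varepsilon$. Since
$$\mathbb E(c_y-r)^+-\mathbb E(r-c_y)^+=c_y-\mu>0,$$
condition (8) holds for $r_1<c_y$ close enough to $c_y$. Steps 5 and 6 then apply, with $q\to1$ in state $y$.

**Part ii).** Take the equilibrium of Lemma 1. Given the bureaucrat's replies, let $\underline q_s$ be the smallest probability of $y$ that the politician can induce in state $s$. Call the amount by which a type exceeds $\underline q_s$ her *excess*.

Let $U_s(a,e)$ be her maximal payoff minus $a\underline q_s$. This function is convex and nondecreasing in $a$, and her excess is a subgradient. Up to a constant, $V_g-V_b$ equals
$$\Phi(e)=\sum_s\rho_s\big(\mathbb E_g U_s(a,e)-\mathbb E_b U_s(a,e)\big).$$
If the voter re-elects exactly when the policy is $x$, then $0\le U_s-(1-\underline q_s)\le(a-1)^+$. Hence
$$\Phi(e^*)\ge-\mathbb E(r-W_b)^+/W_b.\tag{10}$$

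We now bound $\Phi(e^*)$ from above. State $x$ contributes at most zero, because $U_x$ is nondecreasing. For state $y$, fix $\bar r>c_y$. Take $E$ large enough that $\bar a:=\bar r/W_b>a_y$ and $\mu/W_b>a_y$. Let $\xi_g$ be the good type's excess, and let $\xi\ge\xi_g$ be the right derivative of $U_y(\cdot,e^*)$ at $\bar a$. By convexity, for all $a$,
$$U_y(a,e^*)\ge U_y(a_y,e^*)+\xi_g(a-a_y)+(\xi-\xi_g)(a-\bar a)^+.$$
Average over bad types, use (10), and multiply by $W_b$:
$$\rho_y\,\xi\,\min\big\{\mu-c_yW_b/W_g,\ \mathbb E(r-\bar r)^+\big\}\le\mathbb E(r-W_b)^+.$$
As $E\to\infty$, the minimum has a positive limit and the right-hand side tends to zero. Thus $\xi\to0$, uniformly over constitutions.

Every type with $a\le\bar a$ has excess at most $\xi$. In state $y$, policy $y$ is therefore enacted with probability at most $\underline q_y+\xi+1-F(\bar r)$.

In state $y$, every bureaucrat maximizes the probability of $y$ after each message. A bad bureaucrat does the same in state $x$. So in state $x$, policy $y$ is enacted with probability at least $(1-\beta)\underline q_y$. The loss is at least
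$$(1-\beta)\rho_xc_x\,\underline q_y+\rho_yc_y(1-\underline q_y)-c_y\big(\xi+1-F(\bar r)\big).$$
The first two terms sum to at least $\mathcal L_B$. Choose $\bar r$ and then $\bar E$ so that the last term is smaller than $\eta$ in absolute value. ∎

### A.5 Proof of Proposition 3

**Part i).** A bad politician faces the same problem in both states. Her maximal payoff is convex in $a$. Wherever it is differentiable, which is almost everywhere, every optimal message induces $y$ with probability equal to the derivative. She therefore enacts $y$ with the same probability in both states. Conditional on her being bad, the loss is at least $\min\{\rho_xc_x,\rho_yc_y\}$.

**Part ii).** The record is independent of the politician's type, so the bureaucrat cannot affect (2). Let $q$ be the largest probability of $y$ available to him. He induces $q$ in state $y$, and also in state $x$ if he is bad. The loss is at least $(1-\beta)\rho_xc_xq+\rho_yc_y(1-q)\ge\mathcal L_B$. Either letting him choose the policy or banning $y$ attains the bound.

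**Part iii).** Let the voter re-elect exactly after $x$, and take an equilibrium of the resulting game between the officials. One exists by Balder's theorem if the constitution is sealed, and by backward induction if it is open.

The politician maximizes $(a-1)\Pr(y)$. All good types, and all bad types with $r<W_b$, induce the smallest probability $\underline q_s$ of $y$ that is feasible against the bureaucrat's strategy. Policy $y$ is thus weakly more likely under a bad politician, and the voter's rule is optimal.

In state $y$, policy $y$ has probability at most $\underline q_y+\Pr(r>W_b)$. In state $x$, a bad bureaucrat can copy the average behavior of bureaucrats in state $y$, which yields at least $\underline q_y$ against every message. So $y$ has probability at least $(1-\beta)\underline q_y$ in state $x$. The bound follows as in A.4. ∎
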